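\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,natbib,parskip,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gtr}{G_{\mathrm{train}}}
\newcommand{\Gval}{G_{\mathrm{val}}}

\title{A Short Proof of the Two-Dataset Guarantee\\ for Data-Dependent Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier's constraints can be made to generalize at a rate independent of model complexity, by fitting the model on one sample and choosing the constraint multipliers on another. \citet{source} proved this by bounding a swap regret and then analyzing the approximate equilibria of a non-zero-sum game. We give a direct proof, for the same algorithm, step size and number of iterations, with constants that are no worse. The algorithm maintains a stochastic matrix, and we observe that the product of its diagonal entries can hardly decrease. The inequalities behind optimality and feasibility are then read off from the entries of the final matrix. The only results we quote are Hoeffding's lemma and inequality. We also correct two misprints in the original statements.
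\end{abstract}

\section{Introduction}

Requirements on a classifier's fairness, recall or churn concern a population, but can only be enforced on a sample. The underlying problem is
\begin{equation}\label{eq:problem}
\min_{\theta\in\Theta}\ \E_{x\sim\mathcal D}[\ell_0(x;\theta)]
\qquad\text{s.t.}\qquad
\E_{x\sim\mathcal D}[\ell_i(x;\theta)]\le 0\quad(i=1,\dots,m),
\end{equation}
where the losses may be non-convex. If $\Theta$ is very rich, must we expect to overfit the constraints?

\citet{source} showed that we need not. In their method, a $\theta$-player fits the model on a training set, while a $\lambda$-player weights the constraints using a separate validation set. Their main result (their Theorem~1) says that the resulting stochastic classifier is nearly optimal and nearly feasible, and that its constraints generalize at a rate that does not depend on $\Theta$.

The hard part is that the two players optimize different functions. The original proof therefore compares the $\lambda$-player against every left-stochastic transformation of its play, concludes that the iterates form a kind of approximate correlated equilibrium, and then works out what such an equilibrium implies for Equation~\ref{eq:problem}.

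Our key idea is to follow \emph{one number} instead. The $\lambda$-player's state is a left-stochastic matrix $M$, and we track
\[
D=\prod_j M_{jj}.
\]
Because the player chooses a fixed point of $M$, an update with step size $\eta$ leaves $D$ unchanged to first order in $\eta$. Meanwhile, each sum that we need to control is $1/\eta$ times the logarithm of a ratio formed from entries of the final matrix, and each of these ratios is visibly at most $1/D$.

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:algorithms} states the main theorem and its strongly convex companion. Appendix~\ref{app:discrete} contains the entire proof of the main theorem.

\section{Related Work}

Both algorithms in Section~\ref{sec:algorithms}, and both theorems, are due to \citet{source}, who built on a two-sample method of \citet{woodworth}. Their analysis has an optimization half and a statistical half. For the first, they import the swap-regret bound of \citet[Lemma~8]{cjs}, which rests on mirror descent over stochastic matrices and the construction of \citet{gordon}, and they adapt the equilibrium theorem of the same paper. The journal treatment of the underlying game \citep{jmlr} also goes through swap regret and equilibria. \citet{narasimhan} avoid swap regret, but for a different algorithm and at the slower rate $\tilde O(T^{-1/4})$, so their result does not yield the theorem.

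The shortest proof that we know how to assemble from the literature replaces mirror descent with the reduction of \citet{blum}. It still has three stages: prove an external-regret bound for each column of $M$, combine these into a swap-regret bound, and recover the guarantees by analyzing the possible swaps. Our Lemma~\ref{lem:diagonal} replaces all three with one calculation, about as long as the first stage alone.

That calculation has familiar ingredients. Bounding a normalizer by Hoeffding's lemma is standard for exponential weights \citep{cbl}, and cancellation by stationarity is the idea behind the reduction of \citet{blum}. Moreover, $-\ln D$ is the column-wise relative entropy between the identity matrix and $M$. It is thus the potential of \citet{freund}, taken at a comparator against which the regret is identically zero, and it resembles the conserved quantity of zero-sum replicator dynamics \citep{akin}. What we have not seen elsewhere is that this one trivial comparator suffices, because the final matrix records everything else.

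For the statistical half we keep the idea of \citet{source}, a union bound over a covering of the multipliers. We construct the covering by the usual volume argument, applied to copies of the simplex instead of balls. The final comparison with a feasible model is also essentially theirs.

\section{Background \& Definitions}\label{sec:background}

Let $m\ge1$ and $n=m+1$. We index vectors in $\R^n$ by $0,\dots,m$, so our $\lambda_0$ is the $\lambda_1$ of \citet{source}. Let $\Lambda\subset\R^n$ be the probability simplex. A set $C$ is a \emph{radius-$r$ covering} if every point of $\Lambda$ is within $1$-norm distance $r$ of a point of $C$. An \emph{$\alpha$-minimizer} of a function is a point whose value exceeds the infimum by at most $\alpha$. We write $\ln_+z=\max\{0,\ln z\}$.

\begin{definition}
Draw a training set, and an independent validation set of size $N$, i.i.d.\ from $\mathcal D$. Fix proxy losses $\tilde\ell_i\ge\ell_i$ for $i=1,\dots,m$. For $\theta\in\Theta$, let
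\begin{align*}
f(\theta),\ F(\theta)&\quad\text{be the training average and the expectation of }(\ell_0,\tilde\ell_1,\dots,\tilde\ell_m),\\
g(\theta),\ H(\theta)&\quad\text{be the validation average and the expectation of }(0,\ell_1,\dots,\ell_m).
\end{align*}
\end{definition}

The two players' ``empirical proxy-Lagrangians'' are then $\ip{\lambda}{f(\theta)}$ and $\ip{\lambda}{g(\theta)}$, and the gradient of the latter in $\lambda$ is $g(\theta)$. Notice that $g_0=0$, and that $H_i\le F_i$ for $i\ge1$.

We use the same four bounds as \citet{source}. The losses $\ell_0,\tilde\ell_1,\dots,\tilde\ell_m$ are at most $\tilde B$ in absolute value. Each of $\ell_1,\dots,\ell_m$ takes values in an interval of length $B_\ell$. Every iterate satisfies $\|g(\theta^{(t)})\|_\infty\le B$. These three constants are positive. Finally, $B_0\ge\sup F_0-\inf F_0$.

\subsection{Generalization}

\begin{definition}
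For iterates $\theta^{(1)},\dots,\theta^{(T)}$, the training and validation generalization errors are
\[
\Gtr=\sup_{\theta\in\Theta}\|f(\theta)-F(\theta)\|_\infty,
\qquad
\Gval=\max_{t\le T}\|g(\theta^{(t)})-H(\theta^{(t)})\|_\infty .
\]
\end{definition}

We quote two facts from \citet{hoeffding}. If $X$ takes values in an interval of length $b$, and $\bar X$ is the mean of $N$ independent copies of $X$, then for all $s>0$:
\[
\ln\E e^{sX}\le s\,\E X+\frac{s^2b^2}{8}\quad\text{(lemma)},
\qquad
\Pr\{|\bar X-\E X|\ge s\}\le2e^{-2Ns^2/b^2}\quad\text{(inequality)}.
\]

\section{Algorithms}\label{sec:algorithms}

The two algorithms share an outer loop. Let $M^{(1)}$ be the $n\times n$ matrix with all entries $1/n$. For $t=1,\dots,T$:
\begin{enumerate}
\item Take $\lambda^{(t)}\in\Lambda$ with $M^{(t)}\lambda^{(t)}=\lambda^{(t)}$.
\item Choose a model $\theta^{(t)}$ as described below, and let $g^{(t)}=g(\theta^{(t)})$.
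\item With $Z_j^{(t)}$ chosen to make the $j$th column sum to one, set
\begin{equation}\label{eq:update}
M^{(t+1)}_{ij}=M^{(t)}_{ij}\exp\big(\eta\,g_i^{(t)}\lambda_j^{(t)}\big)\big/Z_j^{(t)}.
\end{equation}
\end{enumerate}
For a target accuracy $\epsilon>0$, the parameters are
\begin{equation}\label{eq:parameters}
T\ge\frac{4B^2n\ln n}{\epsilon^2},\qquad \eta=\sqrt{\frac{n\ln n}{TB^2}}.
\end{equation}
All entries of $M^{(t)}$, and hence of $\lambda^{(t)}$, are positive. Let $\bar\lambda=\frac1T\sum_t\lambda^{(t)}$. The output is the stochastic model $\bar\theta$ that equals $\theta^{(t)}$ with probability $\lambda_0^{(t)}/(T\bar\lambda_0)$.

\subsection{Covering-based Algorithm}

The first algorithm assumes a deterministic oracle that, given the function $\ip{u}{f(\cdot)}$, returns a $\rho$-minimizer $\theta_u$ of it.

\textbf{Algorithm 1:} Fix a covering $C$. In Step~2, let $u\in C$ be nearest to $\lambda^{(t)}$ in the $1$-norm, and take $\theta^{(t)}=\theta_u$.

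\begin{theorem}[\citealp{source}, Theorem~1]\label{thm:discrete}
For every $\epsilon>0$ there is a covering $C$, depending only on $m$ and $\epsilon/\tilde B$, for which Algorithm~1 with the parameters of Equation~\ref{eq:parameters} has the following properties.

\textbf{Optimality and Feasibility:} Let $\xi=\rho+2\epsilon+2\Gtr+\Gval$. Then
\begin{align}
\E_{\bar\theta}F_0(\bar\theta)&\le\inf\{F_0(\theta):F_i(\theta)\le0\text{ for all }i\ge1\}+\xi/\bar\lambda_0,\label{eq:optimality}\\
\max_{i\ge1}\E_{\bar\theta}H_i(\bar\theta)&\le\epsilon/\bar\lambda_0+\Gval.\label{eq:feasibility}
\end{align}
If some $\theta'\in\Theta$ has $F_i(\theta')\le-\gamma<0$ for all $i\ge1$, then also
\begin{equation}\label{eq:margin}
\bar\lambda_0\ge\frac{\gamma-\xi}{\gamma+B_0}.
\end{equation}

\textbf{Generalization:} For $\delta\in(0,1)$, with probability at least $1-\delta$ over the validation set,
\begin{equation}\label{eq:generalization}
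\Gval<B_\ell\sqrt{\frac{m\ln_+(8\tilde B/\epsilon)+\ln(2m/\delta)}{2N}}.
\end{equation}
\end{theorem}
\begin{proof}In Appendix~\ref{app:discrete}.\end{proof}

A reader comparing this with the original will see two differences. First, the original has $\ln(10\tilde B/\epsilon)$ in Equation~\ref{eq:generalization}. Our bound implies that one whenever its logarithm is nonnegative, which includes the range $\epsilon\le2\tilde B$ in which the original covering lemma applies. Second, our margin $\gamma$ refers to the \emph{proxy} constraints. This is how the original proof and notation table define it. The original theorem statement omits the tilde, and Appendix~\ref{app:misprints} shows that Equation~\ref{eq:margin} is false without it. Table~\ref{tab:comparison} compares the two proofs.

\begin{table}[t]
\centering
\caption{What each proof of Theorem~\ref{thm:discrete} uses, including imported results.}
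\label{tab:comparison}
\begin{tabular}{l|ll}
\toprule
\textbf{Step}&\textbf{\citet{source}}&\textbf{This paper}\\
\midrule
$\lambda$-player&Mirror descent on matrices, then swap regret&Lower bound on $D=\prod_jM_{jj}$\\
Feasibility&Equilibrium, maximized over all deviations&$M_{i0}/M_{00}\le1/D$\\
Optimality, margin&Equilibrium, then comparison with a model&$\prod_jM_{0j}\le1$, then the same comparison\\
Covering&Quoted covering of a ball, lifted to $\R^n$&Packing the simplex with its own copies\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Gradient-based Algorithm}

The second algorithm needs no oracle. It assumes that $\Theta\ni0$ is compact and convex, and that $\ell_0,\tilde\ell_1,\dots,\tilde\ell_m$ are $\mu$-strongly convex in $\theta$.

\textbf{Algorithm 2:} In Step~2, start from $z_1=0$ and iterate $z_{s+1}=\Pi_\Theta(z_s-v_s/(\mu s))$ for $s=1,\dots,K$. Here $v_s$ is a subgradient of $\ip{\lambda^{(t)}}{f(\cdot)}$ at $z_s$, and $\Pi_\Theta$ is Euclidean projection. Take $\theta^{(t)}=\frac1K\sum_{s=1}^Kz_s$.

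\begin{theorem}[\citealp{source}, Theorem~2]\label{thm:continuous}
Let $A$ bound the $2$-norms of the subgradients used, let $\kappa=A^2/(\mu\epsilon)$, and run Algorithm~2 with a positive integer $K\ge\kappa\ln\kappa$ and the parameters of Equation~\ref{eq:parameters}.

\textbf{Optimality and Feasibility:} Equations~\ref{eq:optimality}--\ref{eq:margin} hold as in Theorem~\ref{thm:discrete}, with $\rho=0$.

\textbf{Generalization:} If $\ell_1,\dots,\ell_m$ are $L$-Lipschitz in $\theta$, then with probability at least $1-\delta$ over the validation set,
\[
\Gval<B_\ell\sqrt{\frac{2m}{N}\max\Big\{1,\ln\frac{128L^2\tilde BN}{m\mu B_\ell^2}\Big\}}
+B_\ell\sqrt{\frac{\ln(2m/\delta)}{2N}}+2L\sqrt{\frac{2\epsilon}{\mu}}.
\]
\end{theorem}
\begin{proof}In Appendix~\ref{app:continuous}.\end{proof}

The original has $160$ in place of $128$, and prints the last term as $2L\epsilon\sqrt{2/\mu}$. Its own proof yields the term given here, and Appendix~\ref{app:misprints} shows that the printed one can fail.

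\appendix

\section{Proofs}

\subsection{Algorithm 1}\label{app:discrete}

We begin with the lemma that carries the argument.

\begin{lemma}\label{lem:diagonal}
With the parameters of Equation~\ref{eq:parameters}, however the models in Step~2 are chosen,
\[
\text{(a)}\quad\frac1T\sum_t\lambda_0^{(t)}g_i^{(t)}\le\epsilon\ \text{ for all }i,
\qquad\qquad
\text{(b)}\quad\frac1T\sum_t\ip{\lambda^{(t)}}{g^{(t)}}\ge-\epsilon.
\]
\end{lemma}

\begin{proof}
\textbf{The diagonal hardly shrinks:} Let $D_t=\prod_jM_{jj}^{(t)}$. Fix a round and drop its superscript. Each column of $M$ is a probability distribution, and $g_i\in[-B,B]$, so Hoeffding's lemma gives
\[
\sum_j\ln Z_j=\sum_j\ln\sum_iM_{ij}e^{\eta\lambda_jg_i}
\le\eta\ip{M\lambda}{g}+\frac{\eta^2B^2}{2}\sum_j\lambda_j^2
\le\eta\ip{\lambda}{g}+\frac{\eta^2B^2}{2},
\]
where we used $M\lambda=\lambda$. By Equation~\ref{eq:update}, $\ln(D_{t+1}/D_t)=\eta\ip{\lambda}{g}-\sum_j\ln Z_j\ge-\eta^2B^2/2$. Since $D_1=n^{-n}$, the final value $D=D_{T+1}$ satisfies
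\[
\ln(1/D)\le n\ln n+T\eta^2B^2/2=\tfrac32n\ln n\le\eta T\epsilon,
\]
because Equation~\ref{eq:parameters} gives $\eta T\epsilon\ge2n\ln n$.

\textbf{Reading off the final matrix:} Now let $M=M^{(T+1)}$. Entries in the same column start out equal and are divided by the same normalizers, so
\[
M_{ij}/M_{jj}=\exp\Big(\eta\sum_t\lambda_j^{(t)}\big(g_i^{(t)}-g_j^{(t)}\big)\Big).
\]
Since $g_0^{(t)}=0$ and all entries of $M$ lie in $(0,1]$,
\[
\exp\Big(\eta\sum_t\lambda_0^{(t)}g_i^{(t)}\Big)=\frac{M_{i0}}{M_{00}}\le\frac1D,
\qquad
\exp\Big(-\eta\sum_t\ip{\lambda^{(t)}}{g^{(t)}}\Big)=\prod_j\frac{M_{0j}}{M_{jj}}\le\frac1D.
\]
Taking logarithms gives (a) and (b).
\end{proof}

\begin{lemma}\label{lem:covering}
For every $r>0$ there is a radius-$r$ covering $C\subseteq\Lambda$, depending only on $m$ and $r$, with the following property. If models $(\theta_u)_{u\in C}$ are determined by the training set, then with probability at least $1-\delta$ over the validation set,
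\[
\max_{u\in C}\|g(\theta_u)-H(\theta_u)\|_\infty<\beta(r):=B_\ell\sqrt{\frac{m\ln_+(4/r)+\ln(2m/\delta)}{2N}}.
\]
\end{lemma}

\begin{proof}
Suppose that the points of $C\subseteq\Lambda$ are pairwise more than $r$ apart in the $1$-norm. Since $\Lambda$ has diameter $2$, the sets $u+\frac r2\Lambda$ for $u\in C$ are disjoint. They all lie in $(1+\frac r2)\Lambda$, so comparing $m$-dimensional volumes gives $|C|\le(1+2/r)^m$. This is at most $(4/r)^m$ if $r<2$, while $|C|\le1$ if $r\ge2$. Take such a $C$ of largest size. No point can be added to it, so it is a covering.

Condition on the training set. By Hoeffding's inequality and a union bound over the $m|C|$ pairs of a constraint and a model, the failure probability is at most $2m|C|e^{-2N\beta(r)^2/B_\ell^2}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
Take $C$ from Lemma~\ref{lem:covering}, with $r=\epsilon/(2\tilde B)$.

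\textbf{Generalization:} Every iterate is one of the oracle's answers $(\theta_u)_{u\in C}$, and these are determined by the training set. Hence $\Gval<\beta(r)$ with probability at least $1-\delta$, which is Equation~\ref{eq:generalization}.

\textbf{Feasibility:} Lemma~\ref{lem:diagonal}(a) says that $\bar\lambda_0\,\E_{\bar\theta}g_i(\bar\theta)\le\epsilon$. Since $H_i\le g_i+\Gval$ at every iterate, Equation~\ref{eq:feasibility} follows.

\textbf{Optimality and bound on $\bar\lambda_0$:} If $\|u-\lambda\|_1\le r$, then $\ip{u}{f(\cdot)}$ and $\ip{\lambda}{f(\cdot)}$ differ by at most $r\tilde B$ everywhere. Thus
\begin{equation}\label{eq:rounding}
\text{an $\alpha$-minimizer of either function is an $(\alpha+2r\tilde B)$-minimizer of the other.}
\end{equation}
In particular, $\theta^{(t)}$ is a $(\rho+\epsilon)$-minimizer of $\ip{\lambda^{(t)}}{f(\cdot)}$. Also, $g_i^{(t)}-\Gval\le H_i(\theta^{(t)})\le F_i(\theta^{(t)})$ for $i\ge1$. So, for every $\theta\in\Theta$,
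\[
\lambda_0^{(t)}F_0(\theta^{(t)})+\ip{\lambda^{(t)}}{g^{(t)}}-\Gval
\le\ip{\lambda^{(t)}}{F(\theta^{(t)})}
\le\ip{\lambda^{(t)}}{F(\theta)}+\rho+\epsilon+2\Gtr.
\]
Average over $t$ and apply Lemma~\ref{lem:diagonal}(b):
\[
\bar\lambda_0\big(\E_{\bar\theta}F_0(\bar\theta)-F_0(\theta)\big)\le\sum_{i\ge1}\bar\lambda_iF_i(\theta)+\xi.
\]
If $F_i(\theta)\le0$ for all $i\ge1$, then the sum is nonpositive, which gives Equation~\ref{eq:optimality}. Taking $\theta=\theta'$ gives $-\bar\lambda_0B_0\le-(1-\bar\lambda_0)\gamma+\xi$, which is Equation~\ref{eq:margin}.
\end{proof}

\subsection{Algorithm 2}\label{app:continuous}

\begin{proof}[Proof of Theorem~\ref{thm:continuous}]
\textbf{Optimality and Feasibility:} The proof of Equations~\ref{eq:optimality}--\ref{eq:margin} used only one fact about Step~2, namely that $\theta^{(t)}$ is a $(\rho+\epsilon)$-minimizer of $h=\ip{\lambda^{(t)}}{f(\cdot)}$. We check this for $\rho=0$ by the standard calculation of \citet{hazan}. Fix $\theta\in\Theta$ and let $d_s=\|z_s-\theta\|_2^2$. By strong convexity, and because projection does not increase the distance to $\theta$,
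\[
h(z_s)-h(\theta)\le\ip{v_s}{z_s-\theta}-\frac\mu2d_s
\le\frac\mu2\big((s-1)d_s-s\,d_{s+1}\big)+\frac{A^2}{2\mu s}.
\]
Summing over $s$ and using convexity gives $h(\theta^{(t)})-h(\theta)\le\epsilon\kappa\,\phi(K)/2$, where $\phi(y)=(1+\ln y)/y$ decreases on $[1,\infty)$. If $\kappa\le2$, then $\phi(K)\le1\le2/\kappa$. If $\kappa>2$, then $\phi(K)\le\phi(\kappa\ln\kappa)\le2/\kappa$, since $1+\ln\ln\kappa\le\ln\kappa$. In both cases $\theta^{(t)}$ is an $\epsilon$-minimizer.

\textbf{Generalization:} Take $C$ from Lemma~\ref{lem:covering}, with $r=m\mu B_\ell^2/(32L^2\tilde BN)$. For $u\in C\subseteq\Lambda$, the function $h_u=\ip{u}{f(\cdot)}$ is $\mu$-strongly convex. Its minimizer $\theta_u$ depends only on the training set, and satisfies $\frac\mu2\|\theta-\theta_u\|_2^2\le h_u(\theta)-\inf h_u$ for all $\theta$.\footnote{If the infimum is not attained, let $\theta_u\in\Theta$ be the limit of a convergent minimizing sequence $y_k$. The same inequality follows from $\inf h_u\le a\,h_u(\theta)+(1-a)h_u(y_k)-\frac\mu2a(1-a)\|\theta-y_k\|_2^2$ by letting $k\to\infty$, dividing by $a$, and letting $a\to0$.}
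Let $u\in C$ be nearest to $\lambda^{(t)}$. By Equation~\ref{eq:rounding}, $\theta^{(t)}$ is an $(\epsilon+2r\tilde B)$-minimizer of $h_u$, so
\[
\|\theta^{(t)}-\theta_u\|_2\le\sqrt{2\epsilon/\mu}+\sqrt{4r\tilde B/\mu}.
\]
Each coordinate of $g-H$ is $2L$-Lipschitz. Hence, with probability at least $1-\delta$,
\begin{align*}
\Gval&<\beta(r)+2L\sqrt{4r\tilde B/\mu}+2L\sqrt{2\epsilon/\mu}\\
&\le B_\ell\sqrt{\frac m{2N}}\Big(\sqrt{\ln_+(4/r)}+1\Big)+B_\ell\sqrt{\frac{\ln(2m/\delta)}{2N}}+2L\sqrt{2\epsilon/\mu}.
\end{align*}
The factor in parentheses is at most $2\sqrt{\max\{1,\ln(4/r)\}}$, which gives the claim.
\end{proof}

\section{Two Misprints}\label{app:misprints}

The following examples show that the two corrections in Section~\ref{sec:algorithms} are necessary. The proofs above do not use them.

\textbf{The margin must refer to the proxies:} Let $\mathcal D$ be a point mass, so that $\Gtr=\Gval=0$. Take $m=1$, $\Theta=\{a,b\}$, $\ell_0\equiv0$, $\tilde\ell_1\equiv1$, $\ell_1(a)=1$ and $\ell_1(b)=-1$. Whatever the covering, an exact oracle may always return $a$. Then $g^{(t)}=(0,1)$ in every round, so $M_{0j}^{(t)}\le1/2$ for both $j$, and $\bar\lambda_0\le1/2$. However, $b$ satisfies the original constraint with margin $1$. Equation~\ref{eq:margin} with $\gamma=1$ and $B_0=0$ would give $\bar\lambda_0\ge1-2\epsilon$, which is false for $\epsilon<1/4$.

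\textbf{The $\epsilon$ belongs under the square root:} Let $m=1$, let $\Theta$ be the unit ball of $\R^d$, and let $x$ be uniform on $\{0,1\}^d$. For $c>0$, put
\[
\ell_0=\tilde\ell_1=c\big(\|\theta\|_2+\tfrac12\|\theta\|_2^2\big),
\qquad
\ell_1=c\max_kx_k\theta_k-c\sum_{k=1}^dx_k(N+1)^{-k}.
\]
The hypotheses of Theorem~\ref{thm:continuous} hold with $\mu=L=c$, $A=B=\tilde B=\epsilon=2c$, $B_\ell=3c$, $K=2$ and $T=6$. Every vector of norm at most $c$ is a subgradient at $0$, and we choose among them as a function of $\lambda$ alone.

At the uniform vector $\lambda^{(1)}$, choose $0$, so that $\theta^{(1)}=0$. The $k$th digit of $-Ng_1^{(1)}/c$ in base $N+1$ then counts the validation points with $x_k=1$. Since $\lambda_1^{(2)}/\lambda_0^{(2)}=\exp(\eta g_1^{(1)}/2)$, the vector $\lambda^{(2)}$ determines these counts. With probability tending to one as $d\to\infty$, some but not all of them are zero. At such a $\lambda^{(2)}$, choose the subgradient $-ce_k$, where $e_k$ is the basis vector of a coordinate with count zero. Then $\theta^{(2)}=e_k/2$, and $\Gval\ge c(1/4-1/N)$.

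For $\delta=1/2$, the bound as originally printed equals $c\big(O(\sqrt{(\ln N)/N})+4\sqrt{2c}\big)$, with an absolute implied constant. It therefore fails when $N$ is large, $c$ is small, and $d$ is sufficiently large.

\end{document}
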